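# The Exact Phase Transition for Sure Screening with Knockoff FDR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a minimum signal condition, the PC-Knockoff procedure of Liu, Ke, Liu and Li keeps all $s$ active features and controls the false discovery rate (FDR) at any level $\alpha\ge 1/s$. We determine how far this level can be lowered. A procedure that controls the FDR for all exact knockoffs, allowing dependent observations, makes a discovery with probability at most $2\alpha s$. Under a similar signal condition this bound is attained, so the critical level is $1/(2s)$. It is $2^{-B}/s$ if the data form $B$ independent batches. For filters that see only ranks and signs and must work for every sparsity of at least $s$, the critical level is explicit, and lies between $1/(s+2)$ and $1/(s+1)$ when there are many features. We also construct a valid filter that keeps every knockoff+ discovery and, for integer $1/\alpha>s$, misses the optimal sure screening probability by an amount exponentially small in $1/\alpha-s$. Finally, for continuous data, the population statistics of PC-Knockoff satisfy the sharp inequality $\sum_j W_j^2\le 1$.

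## 1 Introduction

Feature screening reduces a very large set of predictors to a short list. Since Fan and Lv (2008), the basic requirement has been sure screening: the list should contain every active feature with probability tending to one. A long list meets this requirement trivially, so one also wants a small FDR. Liu et al. (2022) combined the two goals. Their PC-Knockoff procedure compares each feature with a knockoff copy through the projection correlation of Zhu et al. (2017), and then applies the knockoff+ filter of Barber and Candès (2015). They found a phase transition. With $s$ sufficiently strong active features, the procedure has the sure screening property for $\alpha\ge1/s$ and loses it for smaller $\alpha$.

The cause is that knockoff+ selects at least $1/\alpha$ features or none. Known remedies use something extra. Gimenez and Zou (2019) generate several knockoff copies. Luo, Fithian and Lei (2022) add tests calibrated by a known conditional distribution. Fischer and Sechidis (2025) raise the level after seeing the data, under a different error criterion. On the negative side, Rajchert and Keich (2023) showed that, for integer $1/\alpha$, the additive constant in knockoff+ cannot usefully be reduced. Li and Fithian (2021) bounded the power of the fixed-design knockoff filter on unfavorable designs.

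These negative results concern particular filters. They leave open whether $1/s$ is a property of knockoff+ or of the problem. We answer this question by finding the critical level, that is, the smallest $\alpha$ at which sure screening is possible. Under the signal condition of Section 2.1, with positive signals, the answers are as follows.

| Procedures allowed | Critical level |
|---|---|
| Knockoff+ (Liu et al., 2022) | $1/s$ |
| Rank filters that work for all sparsities $\ge s$, with many features | $\sum_{g\ge0}\frac{(g+1)2^{-g-2}}{s+g}$ |
| All procedures valid under arbitrary dependence between observations | $1/(2s)$ |
| All procedures valid for $B$ independent batches | $2^{-B}/s$ |

The third row is the class to which the finite-sample guarantee of knockoff+ belongs. The last row shows that independent observations remove the barrier altogether. We also find the best sure screening probability below each new critical level.

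Most of the factor of two can be gained without losing any knockoff+ discovery. At $\alpha=0.1$ with five strong features, knockoff+ keeps all five with limiting probability $0.031$. The filter constructed here does so with probability $0.922$, from the same statistics.

Section 2 derives the critical levels and shows how signal strength restricts $s$. Section 3 presents the new filter and a lower bound for all filters that contain knockoff+. Section 4 gives numerical values, Section 5 concludes, and the Appendix contains the proofs.

## 2 Limits of sure screening with FDR control

### 2.1 Knockoff features and filters

We study the knockoff step of PC-Knockoff, given that the screening step has kept all active features. The data $\mathbf Z=(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ are $n$ observations on $d$ features, their knockoffs and a response in $\mathbb R^q$. For $S\subseteq[d]=\{1,\dots,d\}$, a superscript $S$ means that the columns $\mathbf X_j$ and $\widetilde{\mathbf X}_j$ are swapped for all $j\in S$.

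**Condition 1 (Exact knockoff features).**

- (a) $(\mathbf X,\widetilde{\mathbf X})^S$ has the same law as $(\mathbf X,\widetilde{\mathbf X})$ for every $S$.
- (b) $\widetilde{\mathbf X}$ and $\mathbf Y$ are independent given $\mathbf X$.

Feature $j$ is inactive if $\mathbf X_j$ and $\mathbf Y$ are independent given $\mathbf X_{-j}$. Let $\mathcal A$ be the set of active features and $s=|\mathcal A|$. For $H\subseteq[d]$ put
$$\mathrm{FDP}_H(\widehat{\mathcal A})=|\widehat{\mathcal A}\cap H|\big/(|\widehat{\mathcal A}|\vee1).$$
The FDR is the expectation of $\mathrm{FDP}_{\mathcal A^c}$.

Fix a partition of the rows into $B$ batches, each of size at least $\lfloor n/B\rfloor$. Let $\mathcal P_B$ be the set of laws under which the batches are independent and each satisfies Condition 1. Rows within a batch may be dependent. A *procedure* is any possibly randomized map from $\mathbf Z$ to a set $\widehat{\mathcal A}\subseteq[d]$. Given $\alpha\in(0,1)$, it is *$B$-valid* if its FDR is at most $\alpha$ throughout $\mathcal P_B$. The case $B=1$ is relevant for time series, and for knockoffs whose construction couples the rows (Huang and Janson, 2020).

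PC-Knockoff uses the statistics
$$\widehat W_j=\widehat{\mathrm{PC}}(\mathbf X_j,\mathbf Y)^2-\widehat{\mathrm{PC}}(\widetilde{\mathbf X}_j,\mathbf Y)^2,$$
where PC denotes projection correlation, recalled in Section A.4. Write $\widehat W_j^{(b)}$ for the statistic computed on batch $b$, and $W_j$ for the population value when the rows are i.i.d.

Swapping an inactive feature $j$ within a batch preserves the law of $\mathbf Z$, because the conditional law of the responses depends only on $\mathbf X_{-j}$ (Candès et al., 2018). This gives the *coin-flip property*: given all magnitudes and the active signs, the inactive signs are independent and fair.

A *filter* is a procedure that uses only $(\widehat W_1,\dots,\widehat W_d)$. It is *valid* if $\mathrm E\,\mathrm{FDP}_H\le\alpha$ for every $H$ and every input whose law is invariant under sign changes in $H$. A valid filter is therefore 1-valid.

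Order the features by decreasing $|\widehat W_j|$, identify them with their ranks, and let $\sigma\in\{+,-\}^d$ be the sequence of signs. We break ties and sign zeros at random. Let $N_t^+$ and $N_t^-$ count the positive and negative signs among the first $t$. Knockoff+ selects
$$R_0(\sigma)=\{j\le\tau:\sigma_j=+\},\qquad \tau=\max\{t:1+N_t^-\le\alpha N_t^+\},\tag{1}$$
with $\max\varnothing=0$. Our treatment of ties can only enlarge the usual knockoff+ set.

**Condition 2 (Minimum signal strength).**

- (a) The rows are i.i.d. and satisfy Condition 1, and $d\le n$. The features and the response have no atoms, and $\mathrm{Pcov}(\mathbf y,\mathbf y)\ge v_0$.
- (b) $\min_{j\in\mathcal A}|W_j|\ge c_0n^{-\kappa}$, and at most $r$ of the $W_j$ are negative.

Here $c_0>0$, $0<\kappa<1/2$ and $v_0>0$ are fixed, with $v_0$ small enough to admit continuous scalar responses. Let $\mathcal S_n(s,r)$ be the set of such laws with $s$ active features. Liu et al. (2022) treat the case $r=0$.

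Theorem 1 of Liu et al. (2022) states that
$$\Pr(|\widehat{\mathrm{PC}}^2-\mathrm{PC}^2|>\varepsilon)\le Ce^{-cn\varepsilon^2}\quad\text{for }10\pi^2/n\le\varepsilon<1,$$
where $C$ and $c$ depend only on a lower bound for the two projection variances. Put $t_n=n^{-1/2}\log n$. Inactive features have $W_j=0$. For fixed $B$, a union bound therefore shows that the following event has probability $1-o(1)$, uniformly under Condition 2:

> $\mathcal G$: in every batch, $|\widehat W_j^{(b)}|>t_n$ exactly for $j\in\mathcal A$, and these statistics have the sign of $W_j$.

Let $\mu_s$ be the law of a sequence of $s$ positive signs followed by $d-s$ fair signs. When $B=1$ and $r=0$, the coin-flip property shows that $\sigma\sim\mu_s$ given $\mathcal G$ and the magnitudes. For a filter and fixed distinct positive magnitudes, define
$$\pi_s=\Pr\nolimits_{\sigma\sim\mu_s}([s]\subseteq\widehat{\mathcal A}).$$
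Bounds on $\pi_s$ thus give bounds on the sure screening probability, up to $o(1)$.

### 2.2 The critical level for arbitrary procedures

The first bound holds at every sample size and under every law, however strong the signals are.

**Theorem 1.** *If $\widehat{\mathcal A}$ is $B$-valid, then under every law in $\mathcal P_B$ with $s\ge1$ active features,*
$$\Pr(\widehat{\mathcal A}\ne\varnothing)\le2^B\alpha s.$$

The next theorem shows that this is sharp, and extends it to signals of the wrong sign. Define
$$a(B,r,s)=\max_{1\le h\le s}\ h\,2^{-Bh}\sum_{i=0}^r\binom hi .$$

**Theorem 2 (Exact phase transition).** *Fix $B\ge1$, $s\ge1$, $r\ge0$ and $\alpha$. Then*
$$\lim_{n\to\infty}\ \sup_{\widehat{\mathcal A}\ B\text{-valid}}\ \inf_{P\in\mathcal S_n(s,r)}P(\mathcal A\subseteq\widehat{\mathcal A})=\min\Big\{1,\frac{\alpha s}{a(B,r,s)}\Big\}.$$
*The limit is attained by a procedure that does not use $s$.*

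Since $a(B,0,s)=2^{-B}$, the critical level for $r=0$ is $2^{-B}/s$. For $B=1$ and $r=0$ the optimal rule is a simple filter. It takes the $k$ features with $|\widehat W_j|>t_n$ and, if all their statistics are positive, reports them with probability $\min\{1,2\alpha k\}$.

**Remark 1.** The lower bounds use laws with dependent rows inside a batch. They do not apply to procedures that need to be valid only for i.i.d. rows. For such data, Theorem 2 gives sure screening at any fixed $\alpha$ from a single knockoff copy, by taking $B$ large. Watson and Wright (2021) also use independent rows to obtain more than one sign per feature.

**Remark 2.** Liu et al. (2022) state that exact knockoffs give $W_j\ge0$. The example in Section A.2 shows that this can fail. Their sure screening theorems assume positivity and are unaffected. For $B=1$ and $s\ge4$, allowing one or two negative signals raises the critical level from $1/(2s)$ to $3/(2s)$ or $11/(4s)$.

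### 2.3 The critical level for rank filters

A *rank filter* selects a set of ranks using only $\sigma$ and auxiliary randomness. Knockoff+ is an example. Such a filter cannot see the gap between active and inactive magnitudes. Since the sparsity is unknown, we ask for sure screening whenever there are at least $s$ active features, which knockoff+ achieves for $\alpha\ge1/s$.

Let $\Pr(G=g)=2^{-g-1}$ for $g=0,1,\dots$, let $G_l=\min(G,l)$, and put
$$\alpha_{s,d}=\frac12\,\mathrm E\,\frac{1+G_{d-s}}{s+G_{d-s}}.$$

**Theorem 3.** *For $1\le s\le d$, the maximum of $\min_{s\le t\le d}\pi_t$ over valid rank filters is $\min\{1,\alpha/\alpha_{s,d}\}$. As $d\to\infty$,*
$$\alpha_{s,d}\uparrow\sum_{g\ge0}\frac{(g+1)2^{-g-2}}{s+g}\in\Big(\frac1{s+2},\frac1{s+1}\Big].$$

Among rank filters, the threshold $1/s$ is therefore optimal to within two features when $d$ is large. The lower bound uses FDR control only under $\mu_{s-1}$. It thus holds asymptotically even when the rows are known to be i.i.d.

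### 2.4 Signal strength and the number of active features

The critical levels fall as $s$ grows. However, many active features cannot all have strong signals.

**Theorem 4.** *Suppose that one observation $(\mathbf x,\widetilde{\mathbf x},\mathbf y)$ satisfies Condition 1, and that the features and the response have no atoms. Then, for all $d$ and $q$,*
$$\sum_{j=1}^dW_j^2\le1,$$
*and equality can hold. There is a universal $c>0$ such that, for every $s$, some such law with $q=s$ has $s$ active features, each with $W_j\ge cs^{-1/2}$.*

No condition on the dependence between features is needed. If all active signals are at least $w$, then $s\le w^{-2}$. The requirement $\alpha\ge1/s$ of Liu et al. (2022) then forces $\alpha\ge w^2$. By Theorem 1, every 1-valid procedure makes a discovery with probability at most $2\alpha/w^2$.

## 3 Screening below $1/s$ without losing discoveries

### 3.1 Motivation

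The rule that attains $1/(2s)$ is fragile, since one large negative statistic makes it report nothing. We would prefer to run knockoff+ first and use the rule as a fallback. Luo, Fithian and Lei (2022) introduced the idea of spending the unused FDR of knockoff+ on a fallback. Here the unused amount must be found from the signs alone.

Let $\sigma^*$ be $\sigma$ with its first negative sign, if any, made positive. Define
$$D(\sigma)=\begin{cases}0&\text{if }R_0(\sigma)\ne\varnothing,\\ 1&\text{if }R_0(\sigma)=\varnothing\text{ and }R_0(\sigma^*)\neq\varnothing,\\ 2&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Under the coin-flip property, the FDR of knockoff+ is at most $\alpha\Pr(D\le1)$.*

An amount $\alpha\Pr(D=2)$ is therefore available to the fallback.

### 3.2 Gap-Knockoff procedure

> **Algorithm 1 (Gap-Knockoff).**
>
> **Input:** statistics $\widehat W_1,\dots,\widehat W_d$ and a level $\alpha$.
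>
> 1. Choose $k\in\{0,\dots,d\}$ from the magnitudes alone. For PC-Knockoff take $k=\#\{j:|\widehat W_j|>t_n\}$.
> 2. If $D=0$, return the knockoff+ set $R_0$.
> 3. If $D\ge1$ and $\sigma_1=\dots=\sigma_k=+$, return $[k]$ with probability $\min\{1,D\alpha k\}$.
> 4. In all remaining cases return $\varnothing$.

**Theorem 5 (FDR control).** *For every $\alpha$ and every rule in Step 1, Algorithm 1 is a valid filter, and its output contains the knockoff+ set.*

For the next two theorems, suppose that $K=1/\alpha$ is an integer and $1\le s<K\le d$. Let $m=K-s$, the number of active features that knockoff+ lacks.

**Theorem 6 (Sure screening).** *In this setting:*

*(i) Knockoff+ has $2^{-m}\le\pi_s\le2^{-(1-\alpha)m}$.*

*(ii) Algorithm 1 with $k=s$ has*
$$\pi_s\ge\min\{1,2\alpha s\}-2\alpha m\min(m,s)\,2^{-m}.$$

Under Condition 2 with $r=0$, the choice in Step 1 gives $k=s$ on $\mathcal G$, so part (ii) applies without knowledge of $s$. For $1/(2s)\le\alpha<1/s$, knockoff+ succeeds with probability exponentially small in $m$, whereas Algorithm 1 fails with probability exponentially small in $m$. The next theorem shows that some loss is unavoidable.

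**Theorem 7.** *In the same setting, let $d\ge2K$. Every valid filter whose output always contains the knockoff+ set satisfies, for all distinct positive magnitudes,*
$$\pi_s\le\begin{cases}2\alpha s-\alpha m(s-1)2^{-m}&\text{if }m\ge s,\\ 1-\tfrac14\alpha m(m-15)2^{-m}&\text{if }m\le s.\end{cases}$$

When $\min(m,s)\ge30$, the loss in Theorem 6 (ii) is thus optimal within a factor of 16.

## 4 Numerical examples

Table 1 lists limiting sure screening probabilities at $\alpha=0.1$, under Condition 2 with $r=0$, as $n,d\to\infty$. The entries are computed from Theorems 2 and 3 and formula (A.2). The rank filter row uses a different filter for each $s$.

**Table 1.** Limiting sure screening probabilities at $\alpha=0.1$.

| $s$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Knockoff+ | 0.008 | 0.016 | 0.031 | 0.063 | 0.125 | 0.250 | 0.500 |
| Rank filter optimum (Theorem 3) | 0.440 | 0.549 | 0.655 | 0.760 | 0.864 | 0.967 | 1 |
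| Gap-Knockoff | 0.587 | 0.766 | 0.922 | 0.900 | 0.888 | 0.900 | 0.950 |
| Best 1-valid procedure | 0.600 | 0.800 | 1 | 1 | 1 | 1 | 1 |

At $s=5$, Theorem 7 shows that no valid filter containing knockoff+ can exceed $0.9375$.

## 5 Conclusion

The phase transition at $1/s$ is nearly exact for filters that use only ranks and signs and do not know the sparsity. Using the magnitudes lowers it to $1/(2s)$, and no procedure that is valid under Condition 1 alone can go further. Each additional independent batch halves the critical level again. For filters that must keep all knockoff+ discoveries, we have found the order of the extra loss when $1/\alpha$ is an integer and $s$ and $1/\alpha-s$ are large. Its exact constant for $1/(2s)<\alpha<1/s$ remains open.

## Appendix: Proofs of results in Sections 2 and 3

### A.1 Proof of Theorem 1

For $P\in\mathcal P_B$ and $H\subseteq[d]$, draw $\mathbf Z\sim P$ and swap each feature of $H$ in each batch independently with probability $1/2$. Call the resulting law $P_H$. It need not satisfy Condition 1 (b), so we write it as a mixture of laws that do. Mixtures of null laws play a similar role in Shah and Peters (2020). Evaluating a procedure against every candidate null set also underlies the closure principle of Xu et al. (2025).

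**Lemma A.1.** *If $\widehat{\mathcal A}$ is $B$-valid, then $\mathrm E_{P_H}\mathrm{FDP}_H\le\alpha$.*

*Proof.* First let $B=1$, and let $\mathsf K(\cdot\mid x)$ be the conditional law of $\mathbf Y$ given $\mathbf X=x$ under $P$. Fix a pair of matrices $u=(x,\tilde x)$, and write $x^T$ for the first matrix of the swapped pair $u^T$.

Define a law $Q_u$ as follows. Draw independent uniform subsets $S\subseteq[d]$ and $S'\subseteq H$, put $T=(S\setminus H)\cup S'$, and set
$$(\mathbf X,\widetilde{\mathbf X})=u^S,\qquad \mathbf Y\sim\mathsf K(\cdot\mid x^T).$$
Condition 1 (a) holds because $S$ is uniform. Condition 1 (b) holds because $\widetilde{\mathbf X}=x+\tilde x-\mathbf X$. The conditional law of $\mathbf Y$ given $S$ is a function of $\mathbf X_{H^c}$, so every feature of $H$ is inactive. Hence $\mathrm E_{Q_u}\mathrm{FDP}_H\le\alpha$.

Now draw $u$ from the law of $(\mathbf X,\widetilde{\mathbf X})$ under $P$, independently of $(S,S')$. By Condition 1 for $P$, the conditional law of $(u^T,\mathbf Y)$ given $(S,S')$ is $P$. The observed data are $(u^T,\mathbf Y)$ swapped on $S\triangle T=(S\cap H)\triangle S'$, which is a uniform subset of $H$. The mixture of the $Q_u$ is therefore $P_H$, and the bound follows by averaging.

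For general $B$, apply the construction independently in each batch. ∎

For $j\in\mathcal A$ let $H_j=\mathcal A^c\cup\{j\}$. Swaps of inactive features preserve $P$, and feature $j$ is left alone in all batches with probability $2^{-B}$. Thus $P_{H_j}\ge2^{-B}P$ as measures, and Lemma A.1 gives $\mathrm E_P\mathrm{FDP}_{H_j}\le2^B\alpha$. The sets $H_j$ cover $[d]$, so
$$\sum_{j\in\mathcal A}\mathrm{FDP}_{H_j}\ge I(\widehat{\mathcal A}\ne\varnothing).$$
Taking expectations proves the theorem. ∎

### A.2 Proof of Theorem 2

*The procedure.* Let $S=\{j:\min_b|\widehat W_j^{(b)}|>t_n\}$ and $k=|S|$. Say that the signs pass if every feature of $S$ has the same sign in all batches, and at most $r$ of these features are negative. If $k\ge1$ and the signs pass, return $S$ with probability $\min\{1,\alpha k/a(B,r,k)\}$. Otherwise return $\varnothing$.

Condition on the magnitudes and the active signs, and suppose that $S$ contains $h\ge1$ inactive features. The signs pass with probability at most $2^{-Bh}\sum_{i\le r}\binom hi$, and the FDP of $S$ is $h/k$. The conditional FDR is therefore at most $\alpha$. On $\mathcal G$ we have $S=\mathcal A$ and the signs pass, so the stated limit is attained.

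*An example.* Let $X_1,\dots,X_d$ be i.i.d. uniform on $[0,1)$, and let $Y=X_1+\dots+X_s+\varepsilon$ with independent standard normal $\varepsilon$. If $q>1$, pad $Y$ with zeros. Let $\iota$ exchange the first two base-$M$ digits of a number, and put $\widetilde X_j=\iota(X_j)$. Since $\iota$ is a measure-preserving involution, Condition 1 holds.

For scalars without atoms, $\mathrm{PC}(U,V)^2$ is a universal multiple of
$$\int(F_{U,V}-F_UF_V)^2\,dF_{U,V}.$$
For $(X_j,Y)$ with $j\le s$, this does not depend on $M$. It is positive because the pair is dependent and has a density (Hoeffding, 1948).

As $M\to\infty$, the pair $(X_j,\iota(X_j))$ converges in law to two independent uniforms. The joint distribution function of $(\widetilde X_j,Y)$ thus converges uniformly to the product of its fixed continuous marginals, and $\mathrm{PC}(\widetilde X_j,Y)\to0$. Fix $M$ so large that $W_1=\dots=W_s=w>0$, and let $P$ be the law of $n$ i.i.d. rows.

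For $J\subseteq[s]$, let $P^J$ be the law of $\mathbf Z^J$. This is the same model with $\iota(X_j)$ replacing $X_j$ in the response for $j\in J$. It satisfies Condition 1 and has active set $[s]$, with $W_j=-w$ on $J$ and $W_j=w$ on $[s]\setminus J$. Hence $P^J\in\mathcal S_n(s,r)$ when $|J|\le r$ and $n$ is large.

*The lower bound.* Suppose that a $B$-valid procedure has sure screening probability at least $\pi$ on $\mathcal S_n(s,r)$. For $1\le h\le s$ put $H=[h]\cup\mathcal A^c$. Then
$$P_H\ge2^{-Bh}\sum_{J\subseteq[h],\,|J|\le r}P^J.$$
If $[s]\subseteq\widehat{\mathcal A}$, then $\mathrm{FDP}_H=1-(s-h)/|\widehat{\mathcal A}|\ge h/s$. Lemma A.1 gives
$$\alpha\ge\pi\,\frac hs\,2^{-Bh}\sum_{i\le r}\binom hi.$$
Maximizing over $h$ completes the proof. ∎

### A.3 Proof of Theorem 3

Let $L$ be the length of the initial run of positive signs.

*The lower bound.* Take $\sigma\sim\mu_{s-1}$ and $H=\{s,\dots,d\}$. Let $M$ be the largest $t\ge0$ with $[t]\subseteq\widehat{\mathcal A}$. Put $f(t)=(t-s+1)/t$ for $t\ge s$ and $f(t)=0$ otherwise. Then $f$ is nondecreasing and $\mathrm{FDP}_H\ge f(M)$.

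Let $\pi=\min_{t\ge s}\pi_t$. For $t\ge s$, the conditional law of $\sigma$ given $L\ge t$ is $\mu_t$, so $\Pr(M\ge t)\ge\pi\Pr(L\ge t)$. Hence
$$\alpha\ge\sum_{t=s}^d\{f(t)-f(t-1)\}\Pr(M\ge t)\ge\pi\,\mathrm Ef(L)=\pi\,\alpha_{s,d}.$$

*The filter.* Consider the rule that returns $[L]$ if $L\ge s$ and $\varnothing$ otherwise. Stopping at the first negative sign is due to Janson and Su (2016).

Condition on the ordering and the active signs. Let $h$ be the number of inactive ranks in $[s]$. Let $G'$ be the length of the initial positive run among the inactive ranks beyond $s$. Then $G'$ is independent of the first $s$ signs and stochastically at most $G_{d-s}$.

The event $L\ge s$ requires $h$ fair signs to be positive. On this event, let $V\le G'$ count the inactive ranks in $(s,L]$. The FDP is
$$\frac{h+V}{L}\le\frac{h+V}{s+V}\le\frac{h+G'}{s+G'}.$$
The FDR is therefore at most $2^{-h}\,\mathrm E\{(h+G_{d-s})/(s+G_{d-s})\}$.

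For $h\ge1$ this is at most $\alpha_{s,d}$, because $2^{-h}(h+g)\le(1+g)/2$. For $h=0$ it is zero if $d=s$, and otherwise equals
$$\frac12\,\mathrm E\,\frac{1+G_{d-s-1}}{s+1+G_{d-s-1}}\le\alpha_{s,d}.$$
Applying the rule with probability $\min\{1,\alpha/\alpha_{s,d}\}$ gives a valid filter with the stated value.

*The limit.* The series follows by monotone convergence. Since $(1+g)/(s+g)$ is concave in $g$ and $\mathrm EG=1$, the series is at most $1/(s+1)$. The weights $(g+1)2^{-g-2}$ form a probability distribution with mean 2, so by strict convexity it exceeds $1/(s+2)$. ∎

### A.4 Proof of Theorem 4

Take three independent copies of $(\mathbf x,\widetilde{\mathbf x},\mathbf y)$. For a subvector $\mathbf v$ without atoms, consider the angle between $\mathbf v_1-\mathbf v_3$ and $\mathbf v_2-\mathbf v_3$. Let $A_{\mathbf v}$ be this angle doubly centered in the first two copies, given the third. The formula of Zhu et al. (2017), reproduced as equation (3) of Liu et al. (2022), says that
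$$\mathrm{Pcov}(\mathbf u,\mathbf v)^2=\langle A_{\mathbf u},A_{\mathbf v}\rangle,\qquad \mathrm{PC}(\mathbf u,\mathbf v)^2=\frac{\langle A_{\mathbf u},A_{\mathbf v}\rangle}{\|A_{\mathbf u}\|\,\|A_{\mathbf v}\|},$$
in the $L^2$ space of the three copies.

For a uniform unit vector $g$, the angle is $\pi$ times the probability that the hyperplane through $\mathbf v_3$ with normal $g$ separates $\mathbf v_1$ from $\mathbf v_2$. Hence
$$-A_{\mathbf v}=2\pi\,\mathrm E_g\{\phi(\mathbf v_1)\phi(\mathbf v_2)\},\tag{A.1}$$
where $\phi$ is the indicator $I(g^\top\mathbf v\le g^\top\mathbf v_3)$, centered given $(g,\mathbf v_3)$. So $-A_{\mathbf v}$ is a positive semidefinite kernel for each value of the third copy.

*The inequality.* If $A_{\mathbf y}=0$, all $W_j$ vanish by the convention $0/0=0$. Otherwise put $T_{\mathbf v}=-A_{\mathbf v}/\|A_{\mathbf v}\|$ and $\Delta_j=T_{X_j}-T_{\widetilde X_j}$. Then
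$$W_j=\langle\Delta_j,T_{\mathbf y}\rangle,\qquad\|\Delta_j\|^2=2-2\,\mathrm{PC}(X_j,\widetilde X_j)^2\le2.$$
Swapping feature $j$ in all three copies preserves the law of the features and knockoffs. It negates $\Delta_j$ and fixes every other $\Delta_l$, so the $\Delta_j$ are orthogonal. With $\Gamma=\sum_jW_j\Delta_j$ and $\omega=\sum_jW_j^2$, we obtain
$$\langle\Gamma,T_{\mathbf y}\rangle=\omega,\qquad\|\Gamma\|^2\le2\omega.$$

For each value of the third copy, split the symmetric Hilbert–Schmidt kernel $\Gamma$ into its positive and negative spectral parts, $\Gamma=\Gamma_+-\Gamma_-$. Swapping all features in all three copies preserves their law and negates $\Gamma$. Thus $\|\Gamma_+\|^2=\|\Gamma_-\|^2=\|\Gamma\|^2/2\le\omega$. Two positive semidefinite kernels have a nonnegative inner product, so
$$\omega\le\langle\Gamma_+,T_{\mathbf y}\rangle\le\|\Gamma_+\|\le\sqrt\omega.$$
Hence $\omega\le1$. Equality holds for independent features, independent knockoffs and $Y=X_1$.

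*The example.* Let $\mathbf x$ and $\widetilde{\mathbf x}$ be independent standard normal vectors, and let $\mathbf y=(X_1,\dots,X_s)$. Then $\mathrm{PC}(\widetilde X_j,\mathbf y)=0$. Below, $c$ and $C$ are universal positive constants.

The cosine of the angle defining $A_{\mathbf y}$ is a function of three averages of $s$ i.i.d. terms. This function is smooth near their means, where it equals $1/2$. By Chebyshev's inequality, its mean squared distance from $1/2$ is at most $C/s$. Also $|\arccos u-\pi/3|\le C|u-1/2|$ on $[-1,1]$, and double centering is an orthogonal projection that removes constants. Therefore $\|A_{\mathbf y}\|^2\le C/s$.

For $j\le s$, (A.1) gives
$$\langle A_{X_j},A_{\mathbf y}\rangle=4\pi^2\,\mathrm E\,\mathrm{cov}^2\{I(X_j\le a),I(g^\top\mathbf y\le b)\mid g,\mathbf y_3\},$$
where $a$ is the $j$th coordinate of $\mathbf y_3$ and $b=g^\top\mathbf y_3$. The covariance equals $\int_0^{g_j}\varphi_u(a,b)\,du$, where $\varphi_u$ is the standard bivariate normal density with correlation $u$. Its absolute value is at least $c|g_j|$ when $|a|,|b|\le1$. Given $g$, this event has probability above $1/3$. Since $\mathrm Eg_j^2=1/s$, the inner product is at least $c/s$, and so $W_j\ge cs^{-1/2}$. ∎

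### A.5 Proofs of Lemma 1 and Theorem 5

Condition on the magnitudes, the ordering and the active signs, and let $H$ be the set of inactive ranks. Write $\sigma\preceq\sigma'$ if $N_t^-(\sigma)\ge N_t^-(\sigma')$ for all $t$. By (1), if $\sigma\preceq\sigma'$ and $R_0(\sigma)\ne\varnothing$, then $R_0(\sigma')\ne\varnothing$. Since $N_t^-(\sigma^*)=(N_t^-(\sigma)-1)_+$, it follows that $\sigma\preceq\sigma'$ implies $D(\sigma)\ge D(\sigma')$.

*Proof of Lemma 1.* We refine the leave-one-out argument of Barber, Candès and Samworth (2020). Let $\sigma^j$ be $\sigma$ with entry $j$ made positive, and let $\tau_j=\tau(\sigma^j)$. Using (1) and then the symmetry of $\sigma_j$,
$$\mathrm E\,\mathrm{FDP}_H(R_0)\le\alpha\sum_{j\in H}\mathrm E\,\frac{I(\sigma_j=+,\ j\le\tau)}{1+N_\tau^-}=\alpha\sum_{j\in H}\mathrm E\,\frac{I(\sigma_j=-,\ j\le\tau_j)}{N^-_{\tau_j}\vee1}.$$

Suppose that $\sigma_j=-$ and $j\le\tau_j$. For $t\ge j$, the criterion in (1) for $\sigma^j$ reads $N_t^-\le\alpha(N_t^++1)$. Hence $\tau_j$ equals
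$$\tau'=\max\{t:N_t^-\le\alpha(N_t^++1)\},$$
which does not depend on $j$. Moreover $R_0(\sigma^j)\ne\varnothing$ and $\sigma^j\preceq\sigma^*$, so $D\le1$.

There are at most $N^-_{\tau'}$ such indices $j$. The last sum is therefore at most $\Pr(D\le1)$. ∎

*Proof of Theorem 5.* Containment is immediate. By Lemma 1, it suffices to show that Step 3 contributes at most $\alpha\Pr(D=2)$ to the FDR. We may assume that $h=|H\cap[k]|\ge1$ and that all active signs in $[k]$ are positive, since otherwise the contribution is zero.

Let $\sigma^+$ be $\sigma$ with its first $k$ entries made positive, and let $D^+=D(\sigma^+)$. Then $D^+$ is independent of the first $k$ signs. Since $h2^{-h}\le1/2$, the contribution of Step 3 is at most
$$\frac hk\,2^{-h}\,\alpha k\,\mathrm ED^+\le\alpha\Big\{\Pr(D^+=2)+\frac12\Pr(D^+=1)\Big\}.$$

If $D^+=2$, then $D=2$ because $\sigma\preceq\sigma^+$. If $D^+=1$ and $\sigma\ne\sigma^+$, the first negative sign lies in $[k]$, so $\sigma^*\preceq\sigma^+$. Since $R_0(\sigma^+)=\varnothing$, we again have $D=2$.

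The event $\sigma\ne\sigma^+$ is independent of $D^+$ and has probability at least $1/2$. The expression in braces is therefore at most $\Pr(D=2)$. ∎

### A.6 Proof of Theorem 6

Let $S_t=N_t^+-KN_t^-$. Then $R_0\ne\varnothing$ if and only if $S_t\ge K$ for some $t$. Under $\mu_s$ this also implies $[s]\subseteq R_0$. We have $S_s=K-m$, and the later increments are $1$ or $-K$ with equal probability.

Put $z=2^{-1+1/K}$. For one increment $\xi$,
$$\mathrm Ez^{-\xi}=2^{-1/K}+2^{-K}\le\Big(1-\frac1{2K}\Big)+\frac1{2K}=1.$$
By the maximal inequality for nonnegative supermartingales, the walk ever rises by $l$ with probability at most $z^l$. Taking $l=m$ gives the upper bound in (i). The lower bound comes from $m$ positive signs in a row.

For $D=1$ to occur, the first negative sign must have rank $s+g+1$ for some $0\le g<m$. The walk of $\sigma^*$ must then rise by $m-1-g$ after that rank. Since $z\ge1/2$,
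$$\Pr(D=1)\le\sum_{g=0}^{m-1}2^{-g-1}z^{m-1-g}\le mz^m\le2m2^{-m}.$$
Algorithm 1 selects all of $[s]$ with probability $1$, $\alpha s$ or $\min\{1,2\alpha s\}$ when $D=0$, $1$ or $2$, respectively. As $\min\{1,2\alpha s\}-\alpha s=\alpha\min(m,s)$, part (ii) follows. ∎

For Table 1, let $d\to\infty$. The walk moves upward in unit steps, so it ever rises by $l$ with probability $\rho^l$, where $\rho\in(0,1)$ solves $2\rho=1+\rho^{K+1}$. The same decomposition gives
$$\Pr(D=0)\to\rho^m,\qquad\Pr(D=1)\to(1-\rho^{K+1})\sum_{g=0}^{m-1}2^{-g-1}\rho^{m-1-g}.\tag{A.2}$$

### A.7 Proof of Theorem 7

Fix the magnitudes and let $F=\{[s]\subseteq\widehat{\mathcal A}\}$. We apply validity to laws whose signs are fair on a set $H$ and positive elsewhere.

*Case $m\ge s$.* Take $H=\{1\}\cup\{s+1,\dots,d\}$. Given $\sigma_1=+$, the signs have law $\mu_s$. On $F$ the FDP is at least $1/s$. If the first $K$ signs are positive, then $\widehat{\mathcal A}\supseteq R_0\supseteq[K]$, so $F$ occurs and the FDP is at least $(m+1)/K$. Thus
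$$2\alpha\ge\frac{\pi_s-2^{-m}}s+2^{-m}\,\frac{m+1}K,$$
which rearranges to the first bound.

*Case $m\le s$.* We may assume $m\ge2$. Let $J=\{s+1,\dots,K\}$. Write $\mathrm E_i$ for expectation when $i\in J$ is the only negative rank in $[K]$ and the later signs are fair. Define $\mathrm E_{ij}$ in the same way for two negative ranks in $J$. Let $U_i=|\widehat{\mathcal A}\cap(J\setminus\{i\})|$, and put
$$\psi_1=\frac1m\sum_i\mathrm E_iI_{F^c},\qquad\psi_2=\binom m2^{-1}\sum_{i<j}\mathrm E_{ij}I_{F^c},\qquad\theta=\frac1{m(m-1)}\sum_i\mathrm E_i(I_FU_i).$$
Each of these sign patterns on $[K]$ has probability $2^{-m}$ under $\mu_s$. Therefore
$$1-\pi_s\ge m2^{-m}\Big(\psi_1+\frac{m-1}2\psi_2\Big).\tag{A.3}$$

Suppose that $H$ consists of $h$ ranks in $[K]$ and all ranks beyond $K$. Condition on the first $K$ signs being positive, and let $G'$ be the length of the positive run after rank $K$. Then $\widehat{\mathcal A}\supseteq[K+G']$. Since $d\ge2K$, we have $1-1/K\le\mathrm EG'\le1$ and $\mathrm EG'^2\le3$. The conditional FDR is thus at least
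$$\mathrm E\,\frac{h+G'}{K+G'}\ge\frac{\mathrm E(h+G')}K-\frac{\mathrm E\{G'(h+G')\}}{K^2}\ge\frac{h+1}K-\frac{h+4}{K^2}.\tag{A.4}$$

First take $H\cap[K]=\{1,i\}$, so that there are four equally likely patterns on $[K]$. When only $i$ is negative, the FDP is at least $I_F/(s+U_i)$. Adding the all-positive pattern and using (A.4), validity gives
$$\mathrm E_i\,\frac{KI_F}{s+U_i}\le1+\frac6K.$$
Now $K/(s+U_i)\ge1+(m-U_i)/K$. Averaging over $i$ yields
$$(K+m)\psi_1\ge m-6-(m-1)\theta.\tag{A.5}$$

Next take $H\cap[K]=\{1,i,j\}$, so that there are eight patterns and $K-3$ active features. When only $i$ is negative, the FDP is at least $I_F\{1+I(j\in\widehat{\mathcal A})\}/K$, and symmetrically for $j$. When exactly $i$ and $j$ are negative, it is at least $I_F/K$. Adding the all-positive pattern, using (A.4) and averaging over pairs gives
$$2(1-\psi_1)+2\theta+(1-\psi_2)\le4+\frac7K.$$
That is, $\theta\le\frac12+\psi_1+\frac12\psi_2+\frac7{2K}$. Substituting this in (A.5) and using $m\le K/2$, we get
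$$2K\Big(\psi_1+\frac{m-1}2\psi_2\Big)\ge(K+2m-1)\psi_1+\frac{m-1}2\psi_2\ge\frac{m-15}2.$$
Together with (A.3), this is the second bound. ∎
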